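\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[Dimension of the Pareto set and stochastic approximation]{Topological dimension of the Pareto set and stochastic approximation in multiobjective optimization}
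\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a strictly convex multiobjective problem with $N$ objectives on a reflexive Banach space, and let $d$ be the topological dimension of its Pareto set. We show that $d$ governs the number of objectives needed to compute a Pareto optimum. Every Pareto optimum is a Pareto optimum for at most $d+1$ of the objectives, and in no problem can this number be lowered. Our main result concerns $n$ objectives drawn at random with probabilities $t_1,\dots,t_N$. On average, the observed frequencies lie within relative entropy $d/n$ of a weight vector having exactly the same solution as $t$, and the constant $d$ is optimal up to a factor $2$ in every problem. We deduce error estimates which involve only $d$ and the modulus of continuity of the argmin map. We also show that one random subfamily, of size nearly linear in $d$, approximates at once all the optima whose weights are dominated by a given multiple of $t$. No differentiability or uniform convexity is assumed. The key tool is a geometrical property of the sets of weights sharing a solution: all their faces have codimension at most $d$.
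\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to determine how many objectives are needed to compute a Pareto optimum of a convex multiobjective problem. The question goes back to Beauzamy and Enflo \cite[Theorem~1, p.~28, and Remark, p.~30]{BE}. They found that, under suitable assumptions, a Pareto optimum for $N$ functions can be approximated by using only $n$ of them, and that most choices of the $n$ functions will do.

Let us describe the setting. Let $f_1,\dots,f_N$ be strictly convex coercive functions on a reflexive Banach space $X$, and let $\Sigma_N$ be the simplex of weights. For $t\in\Sigma_N$, denote by $\phi(t)$ the minimum point of $u_t=\sum_i t_if_i$. The set $\M=\phi(\Sigma_N)$ is the set of Pareto optima. Draw $n$ objectives independently with probabilities $t_1,\dots,t_N$, and let $\hat t_n$ be the vector of their frequencies. The problem is to compare $\phi(\hat t_n)$ with $\phi(t)$.

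In \cite{BE} the mean error is shown to decay as a power of $n$ when $X$ is uniformly convex and the objectives are differentiable and uniformly convex of power type. De Bernardi, Miglierina, Molho and Somaglia \cite{DMMS} replaced the last assumption by the small diameter property, and brought out the role of the continuity of $\phi$. Their estimate is uniform in $t$, but it rests on a modulus of convexity obtained by compactness for the given finite family. It is natural to ask whether the continuity of $\phi$ controls the error by itself, however large $N$ is, and, if not, which quantity is missing.

We show that the missing quantity is the topological dimension $d$ of $\M$. First, $d+1$ is exactly the number of objectives needed when they may be chosen at will (Theorem~\ref{t: exact}). For a random choice, our main result (Theorem~\ref{t: main}) states that
\begin{equation}\label{eq: intro}
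\E\,\min\bigl\{\KL(\hat t_n\|r)\colon r\in\Sigma_N,\ \phi(r)=\phi(t)\bigr\}\leq \frac dn
\end{equation}
for all $t$ and $n$, where $\KL$ is the relative entropy. Notice that $\hat t_n$ may be very far from $t$ when $n$ is much smaller than $N$. If $\omega$ is the modulus of continuity of $\phi$, we obtain the following consequences and complements (Theorem~\ref{t: errors}).
\begin{enumerate}[(a)]
\item The mean distance between $\phi(\hat t_n)$ and $\phi(t)$ is at most $2\omega(\sqrt{2d/n})$.
\item The mean distance from $\phi(t)$ to the Pareto set of the drawn objectives is at most $2\omega(2d/n)$.
\item A single draw of about $(d\kappa/\epsilon)\log(\kappa/\epsilon)$ objectives approximates, within $5\omega(2\epsilon)$, all the points $\phi(s)$ with $s\leq\kappa t$.
\end{enumerate}
Since $d\leq N-1$, statement (a) contains the approximation theorem of \cite{DMMS}, without its assumptions of differentiability and of uniform convexity of $X$. However, $d$ can be much smaller than both $N$ and $\dim X$. For instance, if all the optima are $k$-sparse in a countable dictionary, then $d\leq k$, and the size of the dictionary plays no role.

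Let us discuss the closest earlier work. In $\R^m$, Helly's theorem reduces Pareto optimality to subfamilies of $m+1$ objectives \cite{Ward,EN}. For barycenters in spaces with curvature bounded above, Kleiner \cite{Kleiner} related topological dimension to the existence of barycentric simplices which are not covered by their boundary; this is the nearest antecedent of Theorem~\ref{t: exact}. Pareto sets of smooth problems are studied under rank assumptions in \cite{Hamada}. For Lipschitz convex objectives, the error in the \emph{value} of a sampled problem is estimated in \cite{CLY} in terms of the linear dimension of $X$.

The left-hand side of \eqref{eq: intro} is, up to normalization, the mean of a log-likelihood ratio. When the set $\{\phi=\phi(t)\}$ is defined by $d$ regular equations, the limit law of this ratio is given by the theorems of Wilks and Owen \cite{Wilks,Owen}. For $d$ linear constraints, non-asymptotic bounds of order $(d\log n)/n$ follow from the method of \cite{AKJ}. In our setting that set may require arbitrarily many constraints, even for $d=1$. To our knowledge, sampling bounds in terms of the topological dimension of the solution set are new.

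Section~\ref{sec: prelim} contains notation and preliminaries. In Section~\ref{sec: fibers} we turn the bound on $\dim\M$ into a geometrical property of each fiber of $\phi$, which we call thickness. In Section~\ref{sec: approx} we prove the approximation theorems and show by examples that they are sharp.

\section{Notation and preliminaries}\label{sec: prelim}

We first fix our notation for weights and recall some dimension theory. Then we collect the elementary properties of the argmin map.

\subsection{Weights and topological dimension}

We put $[N]=\{1,\dots,N\}$, we denote by $e_1,\dots,e_N$ the canonical basis of $\R^N$, and we write $\#A$ for the cardinality of $A$. For $w\in\R^N$ and $A\subset[N]$, let $|w|=\sum_i|w_i|$ and $w(A)=\sum_{i\in A}w_i$. Inequalities between vectors are meant coordinatewise. By $\R^A_+$ we denote the set of nonnegative vectors supported in $A$, and we put $\Sigma_A=\{w\in\R_+^A\colon |w|=1\}$ and $\Sigma_N=\Sigma_{[N]}$.

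For $s,r\in\Sigma_N$, define
\[
\KL(s\|r)=\sum_{i\in\supp s}s_i\log\frac{s_i}{r_i},\qquad
\theta(s,r)=\arccos\sum_i\sqrt{s_ir_i}.
\]
The function $\KL$ is jointly convex and lower semicontinuous. The function $\theta$ is a geodesic metric on $\Sigma_N$, since it is the spherical distance between $(\sqrt{s_i})$ and $(\sqrt{r_i})$. The inequalities of Pinsker and Jensen give
\begin{equation}\label{eq: KL}
\KL(s\|r)\geq\max\Bigl\{\tfrac12|s-r|^2,\ \theta(s,r)^2,\ 1-r(\supp s)\Bigr\}.
\end{equation}

A compact metric space $Y$ has \emph{topological dimension} $\dim Y\leq k$ if it has finite open covers of arbitrarily small mesh in which every point belongs to at most $k+1$ sets. We shall use the following classical facts \cite{HW}.
\begin{enumerate}[(D1)]
\item Dimension is monotone under inclusion, and compact subsets of $\R^k$ have dimension at most $k$.
\item If $Y$ is a countable union of closed sets of dimension at most $k$, then $\dim Y\leq k$.
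\item If $\dim Y\geq k$, then $Y$ has positive $k$-dimensional Hausdorff measure.
\end{enumerate}

\subsection{The multiobjective problem and its argmin map}

Throughout the paper, $X$ is a real reflexive Banach space. We adopt the terminology of \cite{DMMS}.

\begin{definition}
A function $f\colon X\to\R$ is a \emph{U-function} if it is continuous, strictly convex, bounded on bounded sets, and has bounded sublevel sets.
\end{definition}

Let $f_1,\dots,f_N$ be U-functions. For $t\in\Sigma_N$, the function $u_t=\sum_it_if_i$ has a unique minimum point $\phi(t)$. By linear scalarization, $\M_A:=\phi(\Sigma_A)$ is the set of Pareto optima of the subfamily $(f_i)_{i\in A}$; see \cite[Remark~3.3]{DMMS}. We write $\M=\M_{[N]}$, and we call
\[
F(t)=\{s\in\Sigma_N\colon\phi(s)=\phi(t)\}
\]
the \emph{fiber} of $t$. We endow $\M$ with the weak topology.

\begin{lemma}\label{l: basic}
The following assertions hold.
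\begin{enumerate}[(i)]
\item The set $\M$ is bounded, and $\phi\colon\Sigma_N\to\M$ is continuous and has convex fibers. In particular, $\M$ is compact and metrizable.
\item If $Q$ is a compact subset of the relative interior of $\Sigma_A$, then the map $f_A=(f_i)_{i\in A}$ is a homeomorphism of $\phi(Q)$ onto its image.
\item $\dim\M_A\leq\#A-1$ for every nonempty $A\subset[N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A common minimum point of $u_s$ and $u_t$ minimizes their convex combinations, so the fibers are convex. Each $x\in\M$ satisfies $f_i(x)\leq f_i(0)$ for some $i$, so $\M$ is bounded. If $t^k\to t$, then $u_{t^k}\to u_t$ uniformly on $\M$, and hence
\begin{equation}\label{eq: minimizing}
u_t(\phi(t^k))\to u_t(\phi(t)).
\end{equation}
By weak lower semicontinuity, $\phi(t)$ is the only weak cluster point of the bounded sequence $\{\phi(t^k)\}$. Thus $\phi$ is continuous. Finally, a Hausdorff continuous image of a compact metric space is metrizable.

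(ii) By \eqref{eq: minimizing} and the weak lower semicontinuity of each $f_j$, we have $f_i(\phi(t^k))\to f_i(\phi(t))$ whenever $t_i>0$. So $f_A\circ\phi$ is continuous on $Q$. Since $\phi\colon Q\to\phi(Q)$ is a quotient map, $f_A$ is continuous on $\phi(Q)$. It is injective there by uniqueness of minimum points.

(iii) Two distinct points of $f_A(\phi(Q))$ cannot differ by a multiple of $(1,\dots,1)$, since the larger one would minimize no weighted sum. Hence $\phi(Q)$ embeds in $\R^{\#A-1}$. The simplex $\Sigma_A$ is a countable union of compact sets, each lying in the relative interior of a face, so we conclude by (D2).
\end{proof}

From now on we put
\[
d=\dim\M,
\]
so that $d\leq\min\{N-1,\dim X\}$. If $\phi$ is norm continuous, the weak and norm topologies coincide on $\M$. By \cite[Theorem~3.5]{DMMS}, this happens when each $f_i$ has the \emph{small diameter property}, that is, when for all $x\in X$ and $x^*\in\partial f_i(x)$ every minimizing sequence of $f_i-x^*$ converges in norm.

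\section{Thickness of the fibers of the argmin map}\label{sec: fibers}

In this section we show that the dimension of $\M$ restricts the shape of every single fiber. We begin with a topological lemma. Its second step uses the piecewise affine approximation familiar from the proofs of Kakutani's fixed point theorem.

\begin{lemma}\label{l: top}
Let $k\geq1$, let $D\subset\R^k$ be a compact convex set with nonempty interior, and let $\psi$ be a continuous map from $D$ onto a metric space $Y$, with convex fibers. If some fiber has an extreme point in $\inte D$, then $\dim Y\geq k$.
\end{lemma}

\begin{proof}
Write $G(s)=\psi^{-1}(\psi(s))$, and let $p\in\inte D$ be an extreme point of $G(p)$.

\emph{Step 1: some fiber is contained in $\inte D$.} Suppose that every fiber meets $\partial D$. By extremality, $p$ is not in the convex hull of the compact set $G(p)\cap\partial D$. So there is an affine function $\ell$ with $\ell(p)>0$ and $\ell<0$ on $G(p)\cap\partial D$. The compact set $\psi(\partial D\cap\{\ell\geq0\})$ does not contain $\psi(p)$. Hence it is disjoint from $\psi(B)$ for some closed ball $B\subset D\cap\{\ell>0\}$ centered at $p$.

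For $s\in B$, the convex set $G(s)$ contains $s$, where $\ell>0$, and a point of $\partial D$, where necessarily $\ell<0$. Therefore it meets $H=\{\ell=0\}$. For $\eta>0$ small enough, the formula
\[
\Gamma(s)=\{p-\eta(z-p)\colon z\in G(s)\cap H\}
\]
defines a multifunction from $B$ into $B$, with closed graph and nonempty convex values. By Kakutani's theorem, there are $s\in B$ and $z\in G(s)\cap H$ with $p=(s+\eta z)/(1+\eta)$. Then $p\in G(s)$, so $s,z\in G(p)$. Since $z\neq p$, this contradicts the extremality of $p$.

\emph{Step 2: conclusion.} By Step 1 there is a closed ball $B'\subset\inte D$ such that $\psi(B')\cap\psi(\partial D)=\emptyset$. Thus each fiber $\psi^{-1}(y)$ has an open convex neighborhood $C_y$ in $\R^k$ which misses at least one of the sets $B'$ and $\partial D$. The open sets $V_y=Y\setminus\psi(D\setminus C_y)$ cover $Y$, and $\psi^{-1}(V_y)\subset C_y$. Let $\delta$ be a Lebesgue number of this cover.

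Suppose that $\dim Y\leq k-1$. Take a finite cover of $Y$ by nonempty open sets $O_j$ of diameter less than $\delta/2$, such that each point lies in at most $k$ of them. Take a subordinate partition of unity $(\alpha_j)$ and points $p_j\in\psi^{-1}(O_j)$, and define
\[
g(s)=\sum_j\alpha_j(\psi(s))\,p_j\qquad(s\in D).
\]
The set $g(D)$ lies in a finite union of simplices of dimension at most $k-1$, so there is $q\in B'\setminus g(D)$. For each $s\in D$, the sets $O_j$ containing $\psi(s)$ lie in a common $V_y$, and hence the segment $[s,g(s)]$ lies in $C_y$. If $s\in\partial D$, this segment therefore misses $q$. So the inclusion $\partial D\to\R^k\setminus\{q\}$ is homotopic to $g|_{\partial D}$, which extends to a map $D\to\R^k\setminus\{q\}$. Since $q\in\inte D$, this contradicts Brouwer's theorem.
\end{proof}

For a compact convex set $F\subset\Sigma_N$ and $r\in F$, consider the linear spaces
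\begin{align*}
L(r)&=\Bigl\{v\in\R^N\colon\sum_iv_i=0,\ \supp v\subset\supp r\Bigr\},\\
T_F(r)&=\{v\in\R^N\colon r\pm hv\in F\text{ for some }h>0\}\subset L(r).
\end{align*}
They are the directions of the smallest faces of $\Sigma_N$ and of $F$ which contain $r$.

\begin{definition}
A nonempty compact convex set $F\subset\Sigma_N$ is \emph{$d$-thick} if $T_F(r)$ has codimension at most $d$ in $L(r)$ for every $r\in F$.
\end{definition}

If $F$ is $d$-thick, then so is every nonempty set of the form $F\cap\Sigma_A$. Moreover,
\begin{equation}\label{eq: thick}
\dim\{v\in T_F(r)\colon\supp v\subset A\}\geq\#A-1-d\qquad(r\in F,\ A\subset\supp r).
\end{equation}

\begin{proposition}\label{p: thick}
Every fiber of $\phi$ is $d$-thick.
\end{proposition}

\begin{proof}
Suppose that the condition fails at a point $r$ of a fiber $F$. Then there is a subspace $L\subset L(r)$ of dimension $d+1$ with $L\cap T_F(r)=\{0\}$. The set $D=\Sigma_N\cap(r+L)$ contains $r$ in its interior relative to $r+L$, and $r$ is an extreme point of $F\cap D$. Lemma~\ref{l: top} gives $\dim\phi(D)\geq d+1$, contrary to (D1).
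\end{proof}

We can now settle the case in which the objectives may be chosen at will.

\begin{theorem}\label{t: exact}
Let $f_1,\dots,f_N$ be U-functions and let $d=\dim\M$.
\begin{enumerate}[(i)]
\item Every $t\in\Sigma_N$ is a convex combination of vectors $r\in F(t)$ with $\#\supp r\leq d+1$. In particular, $\phi(t)\in\M_A$ for some $A\subset\supp t$ with $\#A\leq d+1$.
\item The least integer $c$ such that $\M=\bigcup_{\#A\leq c}\M_A$ is $c=d+1$.
\item There is $t\in\Sigma_N$, with positive coordinates, such that $\dim F(t)\leq N-1-d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $r$ is an extreme point of $F=F(t)$, then $T_F(r)=\{0\}$, so $\#\supp r\leq d+1$ by Proposition~\ref{p: thick}. The set $F$ is the convex hull of its extreme points.

(ii) We have $c\leq d+1$ by (i), and $d\leq c-1$ by Lemma~\ref{l: basic}(iii) and (D2).

(iii) We may suppose $d\geq1$. By (ii), there are a set $A$ with $\#A=d+1$ and a point $p\in\Sigma_A$ whose fiber misses the relative boundary of $\Sigma_A$. Let $b$ be the barycenter of $\Sigma_N$ and let $D=(1-\eta)\Sigma_A+\eta b$. By uniform continuity of $\phi$ with respect to a metric of $\M$, for small $\eta>0$ the fiber of $(1-\eta)p+\eta b$ misses the relative boundary of $D$. Lemma~\ref{l: top} gives $\dim\phi(D)\geq d$. Put $f=(f_1,\dots,f_N)$. By Lemma~\ref{l: basic}(ii) and (D3), the set $f(\phi(D))$ has positive $d$-dimensional Hausdorff measure.

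Let $K\subset\R^N$ be the closed convex hull of the bounded set $f(\M)$. The normal cone of $K$ at $f(\phi(t))$ contains $-F(t)$, so its dimension is at least $\dim F(t)+1$. By the Anderson--Klee theorem \cite{AK}, the points of a compact convex subset of $\R^N$ whose normal cone has dimension at least $N-d+1$ form a set of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure. Hence some $t\in D$ satisfies $\dim F(t)+1\leq N-d$.
\end{proof}

The next example shows that $d$ may be far below the dimension of the linear span of $\M$, and that a $d$-thick set need not be described by few constraints.

\begin{example}\label{e: sparse}
Let $1\leq k<N$, let $\lambda=1/(k+1)$, and consider on $\R^N$ the U-functions
\[
f_i(x)=\tfrac12\|x\|_2^2+\lambda\|x\|_1-x_i\qquad(i\in[N]).
\]
Minimizing coordinatewise, we get $\phi(t)=(\max\{t_i-\lambda,0\})_i$, a vector with at most $k$ nonzero coordinates. Hence $d\leq k$, although $\M$ spans $\R^N$. The fiber over $0$ is the set $\{s\in\Sigma_N\colon s_i\leq\lambda\text{ for all }i\}$.

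More generally, by (D2), we have $d\leq k$ whenever $\M$ lies in a countable union of $k$-dimensional subspaces of $X$.
\end{example}

\section{Approximation of Pareto optima by randomly chosen objectives}\label{sec: approx}

Given $t\in\Sigma_N$, let $Z_1,Z_2,\dots$ be independent random indices taking the value $i$ with probability $t_i$. We put
\[
\hat t_n=\frac1n\sum_{k=1}^ne_{Z_k},\qquad S_n=\{Z_1,\dots,Z_n\}.
\]
Thus $\phi(\hat t_n)$ is the minimum point of $\frac1n\sum_kf_{Z_k}$, and $\M_{S_n}$ is the Pareto set of the drawn objectives. Let us recall the result from which we start.

\begin{theorem}[{\cite[Theorem~4.4]{DMMS}}]\label{t: DMMS}
Let $X$ be uniformly convex, and let $f_1,\dots,f_N$ be G\^ateaux differentiable U-functions with the small diameter property. Then $\sup_{t\in\Sigma_N}\E\|\phi(\hat t_n)-\phi(t)\|\to0$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{t: main}
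Let $f_1,\dots,f_N$ be U-functions on a reflexive Banach space, and let $d=\dim\M$. Then, for every $t\in\Sigma_N$ and $n\in\N$,
\[
\E\min_{r\in F(t)}\KL(\hat t_n\|r)\leq\frac dn.
\]
Moreover, there is $t\in\Sigma_N$ such that $\liminf_n\,n\,\E\min_{r\in F(t)}\KL(\hat t_n\|r)\geq d/2$.
\end{theorem}

To pass from weights to solutions we use the modulus of continuity
\[
\omega(h)=\sup\{\|\phi(s)-\phi(r)\|\colon s,r\in\Sigma_N,\ |s-r|\leq h\},
\]
which is finite because $\M$ is bounded.

\begin{theorem}\label{t: errors}
Under the assumptions of Theorem~\ref{t: main}, let $t\in\Sigma_N$, $n\in\N$ and $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item We have $\E\|\phi(\hat t_n)-\phi(t)\|\leq2\omega(\sqrt{2d/n})$. With probability at least $1-\delta$,
\[
\|\phi(\hat t_n)-\phi(t)\|\leq\omega\Bigl(\sqrt{2d/n}+\sqrt{2\log(1/\delta)/n}\Bigr).
\]
\item We have $\E\dist(\phi(t),\M_{S_n})\leq2\omega(2d/n)$.
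\item Let $\kappa\geq1$ and $\epsilon\in(0,1/2]$, and suppose that
\[
n\geq\frac{2\kappa}{\epsilon}\Bigl(10(d+1)\log\frac\kappa\epsilon+\log\frac1\delta\Bigr).
\]
Then, with probability at least $1-\delta$, the inequality $\dist(\phi(s),\M_{S_n})\leq5\omega(2\epsilon)$ holds simultaneously for all $s\in\Sigma_N$ with $s\leq\kappa t$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the small diameter property, $\omega(h)\to0$ as $h\to0$, so (i) implies Theorem~\ref{t: DMMS}. Assertion (ii) says that a better rate is available if the drawn objectives may be reweighted. For $t=(1/N,\dots,1/N)$, assertion (iii) says that a single random subproblem approximately contains every Pareto optimum in which no objective weighs more than $\kappa/N$. The size of this subproblem does not depend on $N$.
\end{remark}

For the proofs we need three lemmata on thick sets. The first bounds a weighted Laplacian of the entropy distance from a thick set. It is analogous to the fact that the divergence of the projection onto a polyhedral cone is the dimension of a face \cite{MW}.

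\begin{lemma}\label{l: laplacian}
Let $F\subset\Sigma_N$ be a $d$-thick set containing a point with positive coordinates. For $w\in\R^N_+\setminus\{0\}$ and $i\in\supp w$, define
\[
U(w)=|w|\min_{r\in F}\KL\Bigl(\frac{w}{|w|}\Big\|\,r\Bigr),\qquad
U_{ii}(w)=\limsup_{h\to0}\frac{U(w+he_i)+U(w-he_i)-2U(w)}{h^2}.
\]
Then $U$ is finite and convex, and $\sum_{i\in\supp w}w_iU_{ii}(w)\leq d$.
\end{lemma}

\begin{proof}
Finiteness is clear, and convexity follows from the joint convexity of $\KL$. Put $S=\supp w$. We have $U=\Phi-\Lambda$, where
\begin{equation}\label{eq: split}
\Phi(w)=\sum_{j\in S}w_j\log\frac{w_j}{|w|},\qquad\Lambda(w)=\max_{r\in F}\sum_{j\in S}w_j\log r_j.
\end{equation}
Let $r$ attain the maximum; then $S\subset\supp r$. By \eqref{eq: thick}, the linear space
\[
V=\bigl\{(\sqrt{w_j}\,v_j/r_j)_{j\in S}\colon v\in T_F(r),\ \supp v\subset S\bigr\}\subset\R^S
\]
has dimension at least $\#S-1-d$. Let $\Pi$ be the orthogonal projection onto $V$.

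Fix $i\in S$, and let $y\in V$ correspond to $v$. For small $h$, the points $r\pm hv$ belong to $F$. Using them as competitors for $w\pm he_i$, we get
\begin{align*}
\Lambda(w+he_i)+\Lambda(w-he_i)-2\Lambda(w)
&\geq\sum_{j\in S}w_j\log\Bigl(1-\frac{h^2v_j^2}{r_j^2}\Bigr)+h\log\frac{r_i+hv_i}{r_i-hv_i}\\
&=h^2\Bigl(\frac{2y_i}{\sqrt{w_i}}-\|y\|_2^2\Bigr)+o(h^2).
\end{align*}
For $y=\Pi e_i/\sqrt{w_i}$, the coefficient of $h^2$ equals $\Pi_{ii}/w_i$. Since $\partial_i^2\Phi(w)=1/w_i-1/|w|$, it follows that
\[
w_iU_{ii}(w)\leq1-\frac{w_i}{|w|}-\Pi_{ii}.
\]
The sum of the right-hand sides over $i\in S$ is $\#S-1-\dim V\leq d$.
\end{proof}

To integrate this inequality we give the drawn objectives exponential weights, as in the Bayesian bootstrap \cite{Rubin}. The computation below is suggested by the link between such weights and the Wright--Fisher diffusion \cite{EG}.

\begin{lemma}\label{l: entropy}
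If $F\subset\Sigma_N$ is $d$-thick and $t\in F$, then $\E\min_{r\in F}\KL(\hat t_n\|r)\leq d/n$ for every $n\in\N$.
\end{lemma}

\begin{proof}
Replacing $F$ by $F\cap\Sigma_{\supp t}$ and discarding the other coordinates, we may suppose that all $t_i$ are positive. Let $U$ be as in Lemma~\ref{l: laplacian}; then $0\leq U(w)\leq|w|\max_i\log(1/t_i)$.

Fix $w\in\R_+^N\setminus\{0\}$ and $i\in[N]$, and put $g(\xi)=U(w+\xi e_i)$ for $\xi\geq0$. We claim that
\begin{equation}\label{eq: parts}
\int_0^\infty\xi\,U_{ii}(w+\xi e_i)\,e^{-\xi}\,d\xi=g(0)+\int_0^\infty(\xi-2)g(\xi)e^{-\xi}\,d\xi.
\end{equation}
Indeed, $U$ and the function $\Lambda$ in \eqref{eq: split} are both convex, so $0\leq g''\leq1/\xi$ on $(0,\infty)$ in the sense of distributions. Thus $g'$ is locally Lipschitz, $|g'(\xi)|\leq|g'(1)|+|\log\xi|$, and $g''(\xi)=U_{ii}(w+\xi e_i)$ almost everywhere. Convexity gives $g(0+)\leq g(0)$. The reverse inequality holds because $\Phi$ is continuous and $\Lambda(w+\xi e_i)\leq\Lambda(w)$. Two integrations by parts now give \eqref{eq: parts}.

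Let $\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of the $Z_k$. Define
\[
W_n=\sum_{k=1}^n\xi_ke_{Z_k},\qquad\tau_n=\frac{W_n}{|W_n|},\qquad b_n=\E\,U(\tau_n).
\]
The variable $|W_n|=\xi_1+\dots+\xi_n$ is independent of $\tau_n$, and has first and second moments $n$ and $n(n+1)$. By homogeneity,
\[
\E\,U(W_n)=nb_n,\qquad\E\bigl[|W_n|\,U(W_n)\bigr]=n(n+1)b_n.
\]
Let $n\geq2$ and $k\leq n$. We apply \eqref{eq: parts} to $\xi_k$, conditionally on all the other variables, and obtain
\[
\E\bigl[\xi_kU_{Z_kZ_k}(W_n)\bigr]=(n-1)b_{n-1}+\E\bigl[(\xi_k-2)U(W_n)\bigr].
\]
By Lemma~\ref{l: laplacian}, $\sum_k\xi_kU_{Z_kZ_k}(W_n)=\sum_{i\in S_n}(W_n)_iU_{ii}(W_n)\leq d$. Summing over $k$, we therefore get
\[
d\geq n(n-1)b_{n-1}+n(n+1)b_n-2n^2b_n=n(n-1)(b_{n-1}-b_n).
\]
We have $0\leq U(\tau_m)\leq\KL(\tau_m\|t)$ and $\tau_m\to t$ almost surely, so $b_m\to0$ by bounded convergence. Hence
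\[
b_n\leq\sum_{m>n}\frac d{m(m-1)}=\frac dn.
\]
Finally, $\E[\tau_n\mid Z_1,\dots,Z_n]=\hat t_n$, so Jensen's inequality gives $\E\,U(\hat t_n)\leq b_n$.
\end{proof}

The third lemma is needed only for Theorem~\ref{t: errors}(iii). Its last step is the counting argument of the scenario approach \cite{CC}.

\begin{lemma}\label{l: net}
Let $F\subset\Sigma_N$ be a $d$-thick set containing a point $s\leq\kappa t$. Let $\epsilon\in(0,1)$ and $n\geq d+1$. Then the probability that no $r\in F$ satisfies $r(S_n)\geq1-\epsilon$ is at most $\binom n{d+1}(1-\epsilon/\kappa)^{n-d-1}$.
\end{lemma}

\begin{proof}
Put $J=\supp s$. We replace $F$ by $F\cap\Sigma_J$ and work in $\R^J$. Let $C$ be the closed convex cone $\{\alpha r\colon\alpha\geq0,\ r\in F\}$. Call a set $A\subset J$ \emph{bad} if $r(A)<1-\epsilon$ for all $r\in F$. Subsets of bad sets are bad, and we have to estimate the probability that $S_n\cap J$ is bad.

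By compactness there is $\eta>0$ such that $c(J\setminus A)\geq(\epsilon+\eta)|c|$ for all bad $A$ and all $c\in C$. For bad $A$ and $z\in\R^J$, define
\[
\gamma_A(z)=\sup\bigl\{|p|\colon p\in\R^A_+,\ q\in\R^J_+,\ |q|\leq1,\ p+q+z\in C\bigr\},
\]
where $\sup\emptyset=-\infty$. If $c=p+q+z$ is as in this formula, then $c(J\setminus A)\leq1+|z|$. So the set of admissible pairs $(p,q)$ is compact, and $\gamma_A$ is a concave function which never equals $+\infty$. For $z\geq0$ we have $|p|\leq c(A)$, whence
\begin{equation}\label{eq: gamma}
\gamma_A(z)\leq(1+|z|)\Bigl(\frac1{\epsilon+\eta}-1\Bigr).
\end{equation}
On the open box $\{0<z_i<s_i,\ i\in J\}$ the pair $(0,s-z)$ is admissible, so $\gamma_A$ is finite there. Fix a point $z$ of this box, with $|z|<\eta/\epsilon$, at which all the functions $\gamma_A$ are differentiable. Put
\[
A^*=\{i\in J\colon\partial_i\gamma_A(z)\leq-1\}.
\]
We claim that every bad set $A$ has the following properties.
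\begin{enumerate}[(1)]
\item $A\subset A^*$.
\item $s(J\setminus A^*)>\epsilon$.
\item There is $B_0\subset A$, with $\#B_0\leq d+1$, such that $B^*=A^*$ whenever $B_0\subset B\subset A$.
\end{enumerate}

Property (1) holds because $\gamma_A(z-he_i)\geq\gamma_A(z)+h$ for $i\in A$ and $h>0$.

Suppose that (2) fails. Write $s/\epsilon-z=v+q$, where $v\geq0$ is supported in $A^*$ and $q\geq0$ is supported in $J\setminus A^*$. Then $|q|\leq1$ and $|v|\geq1/\epsilon-1-|z|$. The pair $(0,q)$ is admissible at $z+v$, so concavity gives
\[
0\leq\gamma_A(z+v)\leq\gamma_A(z)+\langle\nabla\gamma_A(z),v\rangle\leq\gamma_A(z)-|v|.
\]
Together with \eqref{eq: gamma}, this yields $1/\epsilon\leq(1+|z|)/(\epsilon+\eta)$, contrary to $|z|<\eta/\epsilon$.

To prove (3), fix the component $q$ of an optimal pair at $z$. Let $p$ be an extreme point of the compact convex set
\[
P=\{p\in\R^A_+\colon|p|=\gamma_A(z),\ p+q+z\in C\},
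\]
and put $c=p+q+z$ and $B_0=\supp p$. If $\#B_0\geq d+2$, then \eqref{eq: thick} provides a nonzero $v\in T_F(c/|c|)$ supported in $B_0$. Then $p\pm hv\in P$ for small $h$, which is impossible. So $\#B_0\leq d+1$. If $B_0\subset B\subset A$, then $\gamma_B\leq\gamma_A$, with equality at $z$. Hence the two gradients at $z$ coincide, and (3) follows.

Now suppose that $S_n\cap J$ is bad. By (1) and (3), there is a set $I$ of $d+1$ positions such that $B=\{Z_k\colon k\in I\}\cap J$ is bad and none of the other $n-d-1$ draws falls in $J\setminus B^*$. By (2), $t(J\setminus B^*)>\epsilon/\kappa$. Conditioning on $(Z_k)_{k\in I}$ and summing over $I$, we obtain the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t: main}]
The upper bound follows from Proposition~\ref{p: thick} and Lemma~\ref{l: entropy}. For the lower bound, suppose $d\geq1$ and take $t$ as in Theorem~\ref{t: exact}(iii). Then $F(t)$ lies in an affine subspace $H$ of codimension $d$ in the affine hull of $\Sigma_N$. Since $t\in H$ has positive coordinates, Wilks' theorem for the multinomial distribution \cite{Wilks} says that $2n\min_{r\in H\cap\Sigma_N}\KL(\hat t_n\|r)$ converges in law to a chi-square variable with $d$ degrees of freedom. We conclude by Fatou's lemma.
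\end{proof}

\begin{proof}[Proof of Theorem~\ref{t: errors}]
Dividing segments into equal parts, we get $\omega(\alpha h)\leq\lceil\alpha\rceil\omega(h)\leq(1+\alpha)\omega(h)$. Hence, for a nonnegative random variable $\Delta$,
\begin{equation}\label{eq: modulus}
\E\Delta\leq h\quad\Longrightarrow\quad\E\,\omega(\Delta)\leq2\omega(h).
\end{equation}

(i) Let $\Delta=\min_{r\in F(t)}|\hat t_n-r|$, so that $\|\phi(\hat t_n)-\phi(t)\|\leq\omega(\Delta)$. Theorem~\ref{t: main} and \eqref{eq: KL} give $\E\Delta\leq\sqrt{2d/n}$, and the first estimate follows from \eqref{eq: modulus}. Changing one draw changes $\Delta$ by at most $2/n$. By the bounded differences inequality \cite{McD}, the probability that $\Delta>\E\Delta+h$ is at most $e^{-nh^2/2}$. This gives the second estimate.

(ii) Every $r\in\Sigma_N$ lies within $|\cdot|$-distance $2(1-r(S_n))$ of a point of $\Sigma_{S_n}$. Therefore
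\begin{equation}\label{eq: outside}
\dist(\phi(r),\M_{S_n})\leq\omega\bigl(2(1-r(S_n))\bigr).
\end{equation}
We apply this to a point $r\in F(t)$ minimizing $\KL(\hat t_n\|r)$, and use \eqref{eq: KL}, Theorem~\ref{t: main} and \eqref{eq: modulus}.

(iii) We first bound a packing number by sampling, in the spirit of \cite{Haussler}. Put $m=d+1$, $a=\kappa/\epsilon\geq2$, $\rho=\omega(2\epsilon)$, and
\[
\beta=\binom nm\Bigl(1-\frac1a\Bigr)^{n-m},\qquad Q=\binom nm\Bigl(1+\frac1\epsilon\Bigr)^m.
\]
Using $\binom nm\leq(en/m)^m$ and $\log(en/m)\leq n/(4am)+\log(4a)$, we find
\[
\log(2\beta Q)\leq\log2+2m\log(4a)+m\log(2a)+\frac ma-\frac n{2a}\leq10m\log a-\frac n{2a}\leq\log\delta.
\]
In particular, $\beta<1/2$.

Let $Y=\{\phi(s)\colon s\in\Sigma_N,\ s\leq\kappa t\}$. Say that $x\in Y$ is \emph{captured} if $\dist(x,\M_{S_n})\leq\rho$. By Proposition~\ref{p: thick}, Lemma~\ref{l: net} and \eqref{eq: outside}, each fixed $x\in Y$ is captured with probability at least $1-\beta$.

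By Theorem~\ref{t: exact}(i), $\M_{S_n}$ is a union of at most $\binom nm$ sets $\M_A$ with $\#A\leq m$. By the usual volume estimate, each such $\Sigma_A$ has a $2\epsilon$-net of at most $(1+1/\epsilon)^m$ points. So $\M_{S_n}$ has a $\rho$-net of at most $Q$ points, and every captured point lies within $2\rho$ of one of them.

Let $P\subset Y$ be a finite set with mutual distances greater than $4\rho$. For every outcome of the draw, at most $Q$ points of $P$ are captured. Taking expectations gives $(1-\beta)\#P\leq Q$, so $\#P\leq2Q$. We may therefore choose $P$ maximal, and then every point of $Y$ lies within $4\rho$ of $P$. With probability at least $1-2\beta Q\geq1-\delta$, all the points of $P$ are captured. This proves (iii).
\end{proof}

Two further consequences follow. The first is a bound of the type introduced by Donoho and Liu \cite{DL}: no other use of the drawn objectives can do much better than equal weights. The second answers the question raised in the introduction. We write $\E_t$ to display the law of the draws.

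\begin{corollary}\label{c: iff}
\begin{enumerate}[(i)]
\item Under the assumptions of Theorem~\ref{t: main}, every map $T\colon[N]^n\to X$ satisfies
\[
\sup_t\E_t\|\phi(\hat t_n)-\phi(t)\|\leq32\lceil\sqrt d\,\rceil\,\sup_t\E_t\|T(Z_1,\dots,Z_n)-\phi(t)\|.
\]
\item Consider a finite or infinite family of U-functions whose finite subfamilies have Pareto sets of uniformly bounded dimension. Then $\E_t\|\phi(\hat t_n)-\phi(t)\|\to0$, uniformly over all finitely supported weights $t$, if and only if $\phi$ is uniformly continuous from $|\cdot|$ to the norm of $X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\sigma(s,t)=\sum_z\min\{s^{\otimes n}(z),t^{\otimes n}(z)\}$, where $z$ runs over the $n$-tuples of indices. The triangle inequality gives
\begin{equation}\label{eq: twopoint}
\E_s\|T-\phi(s)\|+\E_t\|T-\phi(t)\|\geq\sigma(s,t)\,\|\phi(s)-\phi(t)\|.
\end{equation}
Moreover, $\sigma(s,t)\geq1-n|s-t|/2$ by coupling, and $\sigma(s,t)\geq\frac12\cos^{2n}\theta(s,t)$ by the Cauchy--Schwarz inequality.

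(i) Let $\tilde\omega$ be the modulus of continuity of $\phi$ with respect to $\theta$. Since $\theta$ is geodesic, $\tilde\omega$ is subadditive and satisfies \eqref{eq: modulus}. By Theorem~\ref{t: main} and \eqref{eq: KL}, the left-hand side in (i) is at most $2\tilde\omega(\sqrt{d/n})\leq2\lceil\sqrt d\,\rceil\tilde\omega(1/\sqrt n)$. If $\theta(s,t)\leq1/\sqrt n$, then $\sigma(s,t)\geq\frac12(1-\frac1{2n})^{2n}\geq\frac18$. So, by \eqref{eq: twopoint}, the supremum on the right-hand side is at least $\tilde\omega(1/\sqrt n)/16$.

(ii) Sufficiency follows by applying Theorem~\ref{t: errors}(i) to the subfamily $\supp t$. Conversely, suppose that the mean errors are at most $\epsilon_n$, with $\epsilon_n\to0$. Then \eqref{eq: twopoint}, with $T=\phi(\hat t_n)$, gives $\|\phi(s)-\phi(t)\|\leq4\epsilon_n$ whenever $|s-t|\leq1/n$.
\end{proof}

\begin{example}
The orders in Theorem~\ref{t: errors}(i) and (ii) cannot be improved. Let $d\geq1$, let $X=(\R^{d+1},\|\cdot\|_1)$, and let $f_i(x)=\|x-e_i\|_2^2$. Then $\phi(t)=t$, $\dim\M=d$, and $\omega(h)\leq h$. For uniform $t$, the central limit theorem gives $\E\|\phi(\hat t_n)-\phi(t)\|\sim\sqrt{2d/(\pi n)}$. For $n>d$ and $t=(1-d/n,1/n,\dots,1/n)$, we have
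\[
\E\dist(\phi(t),\M_{S_n})\geq\frac{2d}n\Bigl(1-\frac1n\Bigr)^n\geq\frac d{2n}.
\]
\end{example}

\begin{example}\label{e: fails}
The bound on the dimension cannot be dropped from Corollary~\ref{c: iff}(ii). On $\ell_2$, consider the U-functions
\[
f_i(x)=\frac13\sum_j|x_j|^3-x_i+\max\{\|x\|_2-1,0\}^2\qquad(i\in\N).
\]
The unit vector $(\sqrt{t_j})_j$ minimizes $\sum_j(|x_j|^3/3-t_jx_j)$, so it equals $\phi(t)$. Hence $\|\phi(s)-\phi(t)\|_2^2\leq|s-t|$. On the other hand, if $t$ is uniform on $[N]$, every outcome of the draw satisfies
\[
\|\phi(\hat t_n)-\phi(t)\|_2^2\geq2-2\sqrt{n/N}.
\]

Nor is it enough that $\M$ be close to a set of small dimension. Restrict $f_1,\dots,f_N$ to $\R^N$, with the norm $|\sum_jx_j|/\sqrt N+\eta\|x\|_2$, where $\eta\in(0,1)$. Then $\M$ lies within distance $\eta$ of a line, and $\omega(h)\leq2\sqrt h$. Yet, for uniform $t$, the error is always at least $1-\sqrt{n/N}$.
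\end{example}

Thus, when $d$ is large, an estimate independent of $N$ requires assumptions beyond the continuity of $\phi$, such as the uniform convexity used in \cite{BE}. In this sense that theorem and ours are complementary.

\begin{remark}
Proposition~\ref{p: thick}, and hence the upper bound in Theorem~\ref{t: main}, uses only that $\phi$ is a continuous map with convex fibers onto a metric space of dimension at most $d$. Fibers of argmin maps are convex whenever minimum points are unique. So the bound holds for arbitrary objectives on a metric space, convex or not, provided that $\phi$ is single-valued and continuous.

The bound also extends to general distributions. Let $\Theta$ be a weakly continuous map, with convex fibers, from the Borel probability measures on a compact metric space $I$ onto a metric space of dimension at most $d$. If $\hat\mu_n$ is the empirical measure of $n$ independent draws from $\mu$, then
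\[
\E\min\{\KL(\hat\mu_n\|\nu)\colon\Theta(\nu)=\Theta(\mu)\}\leq d/n.
\]
Indeed, take Borel maps $\pi_k\colon I\to I$ with finite range, converging uniformly to the identity. The finite case gives the inequality for the image measures $\pi_k\mu$ and $\pi_k\hat\mu_n$. By weak compactness, continuity of $\Theta$ and lower semicontinuity of $\KL$, the minimum above is a lower semicontinuous function of the pair $(\hat\mu_n,\mu)$. Fatou's lemma completes the argument.
\end{remark}

\end{document}
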